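# Optimal Momentum Acceleration of Bias-Correction Decentralized Algorithms: The Exponents 1/2, 1/3 and 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact diffusion, gradient tracking and their momentum variants remove the bias of heterogeneous data with a fixed linear recursion that takes one gradient per iteration. We determine how fast such a recursion can be, whatever momentum scheme it uses. Let $\kappa$ be the condition number and $1-\lambda$ the spectral gap. On rings, the optimal number of communication rounds per digit of accuracy has order $\sqrt\kappa+\kappa^{\vartheta}/\sqrt{1-\lambda}$. When the local Hessians are sufficiently similar, $\vartheta=1/3$ for smooth strongly convex losses and $\vartheta=1/4$ for quadratic losses. If the recursion must also converge without similarity, then $\vartheta=1/2$, even on scalar quadratics with a common Hessian. A new algorithm, which gives the correction term its own momentum, attains the exponents $1/3$ and $1/4$ on every network with one message per iteration. With common Hessians, a two-phase method has $\vartheta=0$, so constant parameters carry a polynomial cost.

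## 1 Introduction

We study $n$ agents that jointly solve
$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x).$$
Agent $i$ evaluates possibly noisy gradients of $f_i$ and talks only to its neighbors. The losses are $L$-smooth and $\mu$-strongly convex, $\kappa=L/\mu$, and $1-\lambda$ is the spectral gap of the network.

With a constant step size, decentralized SGD (Lian et al., 2017) retains an error caused by data heterogeneity. Bias-correction algorithms remove it. The main examples are ED/D² (Tang et al., 2018; Yuan et al., 2020) and gradient tracking (Pu and Nedić, 2021). Momentum was added to gradient tracking by Gao et al. (2023) and Huang et al. (2024), and to ED/D² by Hu et al. (2025). For their algorithm EDM, Hu et al. prove a rate comparable to that of ED/D² and observe faster convergence on a ring. They leave the mechanism of momentum acceleration open.

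In the worst case, order $\sqrt{\kappa/(1-\lambda)}$ rounds per digit are necessary and sufficient (Scaman et al., 2017; Kovalev et al., 2020). Sun and Yuan (2026) give a stochastic counterpart. The hard instances, however, have very different local Hessians. Agents often disagree about the minimizer while having similar curvature. An example is linear regression with a common covariate law, many local samples and agent-specific coefficients.

If the Hessians differ by at most $\delta$, algorithms with inner solvers replace $\kappa$ by $1+\delta/\mu$ in the communication cost. This is optimal up to logarithms (Arjevani and Shamir, 2015; Tian et al., 2022). For $\delta=0$ the idea is simple. The agents first average $\nabla f_i(\mathbf 0)$, and then each runs Nesterov's method on $\nabla f(\mathbf x)=\nabla f_i(\mathbf x)-\nabla f_i(\mathbf 0)+\nabla f(\mathbf 0)$. This takes $O(\sqrt\kappa+1/\sqrt{1-\lambda})$ steps per digit.

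The bias-correction algorithms above have no such phases. Each repeats one linear recursion with constant coefficients. In centralized optimization and in averaging, this restriction does not change the optimal order. We show that it does when the two tasks are combined, and we find the exact exponents (Table 1).

**Table 1.** Communication rounds per digit of accuracy. $\mathcal F(\delta)$ is the class of $\delta$-similar problems and $\mathcal Q(\delta)$ is its quadratic subclass. Upper bounds hold on every network. Lower bounds are shown for rings and large $\kappa$.

| Result | Constant parameters, one gradient | Problems | Rounds |
|---|---|---|---|
| EDM (Hu et al., 2025) | yes | any $\delta$ | $O\big(\kappa/(1-\lambda)\big)$ |
| OPAPC (Kovalev et al., 2020) | yes | any $\delta$ | $O\big(\kappa^{1/2}/\sqrt{1-\lambda}\big)$ |
| Tian et al. (2022) | no | $\mathcal F(\delta)$ | $\tilde O\big(\sqrt{1+\delta/\mu}/\sqrt{1-\lambda}\big)$ |
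| Theorem 4(c) | yes, convergent for all $\delta$ | $\mathcal Q(0)$ | $\Omega\big(\kappa^{1/2}/\sqrt{1-\lambda}\big)$ |
| Theorems 4(b), 6 | yes | $\mathcal F(\delta)$, $\delta\le\mu\kappa^{1/3}$ | $\Theta\big(\sqrt\kappa+\kappa^{1/3}/\sqrt{1-\lambda}\big)$ |
| Theorems 4(a), 7 | yes | $\mathcal Q(\delta)$, $\delta\le\mu\sqrt\kappa/\log\kappa$ | $\Theta\big(\sqrt\kappa+\kappa^{1/4}/\sqrt{1-\lambda}\big)$ |

The closest earlier work treats algorithms as feedback systems. Ugrinovskii et al. (2023) derive the optimality of heavy ball on quadratics from the gain-margin theory of Tannenbaum (1980), and our Lemma 2 is that argument. Zhang et al. (2024) study distributed methods in the frequency domain. Sundararajan et al. (2020) bound the rate from below by considering optimization and consensus separately. Tovmasyan et al. (2026) analyze one federated correction method under similarity. To our knowledge, neither the exponents $1/3$ and $1/4$ nor algorithms attaining them were known.

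We make two contributions.

1. We prove lower bounds for all constant-parameter methods, with any finite number of momentum buffers and messages. Convergence limits the phase difference between the responses of the average and of the disagreement. Limits of $\pi$, $3\pi/2$ and $2\pi$ give the exponents $1/2$, $1/3$ and $1/4$.
2. We construct a single-loop algorithm that attains $1/3$ globally on smooth strongly convex losses and $1/4$ on quadratics. On quadratics it is optimal for every $\delta$, up to a factor $\sqrt{\log(2+\delta/\mu)}$ in one term.

Section 2 gives the model, Section 3 the algorithm and Section 4 the theorems. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

The rows of $\mathbf X^{(t)}\in\mathbb R^{n\times d}$ are the points $\mathbf x_i^{(t)}$ at which the agents take gradients. The rows of $\nabla\mathbf f(\mathbf X)$ are $\nabla f_i(\mathbf x_i)$, and every row of $\mathbf X^\star$ is the minimizer $\mathbf x^\star$. The agents observe $\mathbf G^{(t)}=\nabla\mathbf f(\mathbf X^{(t)})+\boldsymbol\Xi^{(t)}$, where $\boldsymbol\Xi^{(t)}$ is the gradient error. Put $\mathbf J=\mathbf 1\mathbf 1^\top/n$, $\mathbf X_\parallel=\mathbf J\mathbf X$ and $\mathbf X_\perp=\mathbf X-\math1 X_\parallel$. Matrices of iterates carry the Frobenius norm.

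We identify a sequence with its series $\mathbf X(z)=\sum_{t\ge0}\mathbf X^{(t)}z^t$. Multiplication by $F(z)=\sum_jF[j]z^j$ is then convolution. We write $s=1-z$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.2 Assumptions

**Assumption 1.** The matrix $\mathbf W=(w_{ij})$ is symmetric and doubly stochastic, and $w_{ij}=0$ for distinct non-neighbors. Its eigenvalues satisfy $1=\lambda_1>\lambda=\lambda_2\ge\dots\ge\lambda_n\ge0$. We put $\gamma=\sqrt{1-\lambda}$.

We call $\mathbf W$ *transitive* if the permutations preserving it act transitively on the agents.

**Assumption 2.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\nabla f_i-\nabla f$ is $\delta$-Lipschitz.

These problems, in all dimensions, form the class $\mathcal F(\delta)$. The quadratic ones form $\mathcal Q(\delta)$.

*Remark 1.* The size of $\nabla f_i-\nabla f$ is unrestricted, so bias correction is needed even for $\delta=0$. The value $\delta=L-\mu$ imposes no similarity.

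**Definition 1.** A *constant-parameter method* with $\tau\ge1$ rounds per iteration generates
$$\mathbf X(z)=-K(z,\mathbf W)\,\mathbf G(z),\qquad K(z,\cdot)=\sum_{j\ge1}k_j(\cdot)z^j .$$
Here $k_j$ is a real polynomial of degree at most $\tau j$, and each $K_k=K(z,\lambda_k)$ is rational in $z$. The coefficients may depend on $\mathbf W,\mu,L$ and $\delta$.

*Remark 2.* Consider any linear recursion with constant scalar coefficients and finitely many buffers, started from zero. Suppose each iteration takes one gradient and at most $\tau$ successive products with $\mathbf W$. Unrolling it gives the form above. This covers ED/D², EXTRA, gradient tracking, their heavy-ball and Nesterov variants, and their versions with Chebyshev gossip.

**Definition 2.** A method *solves* a class if $\mathbf X^{(t)}\to\mathbf X^\star$ on every instance whenever only finitely many errors $\boldsymbol\Xi^{(t)}$ are nonzero. It has *time constant* $T>0$ on the class if all these runs satisfy $\limsup_t\|\mathbf X^{(t)}-\mathbf X^\star\|^{1/t}\le e^{-1/T}$.

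Allowing finitely many errors expresses convergence from every reachable state. The number of rounds per digit is proportional to $\tau T$.

**Assumption 3** (used only in Theorem 7). The rows $\boldsymbol\xi_i^{(t)}$ of the errors are independent and centered. Their laws do not depend on $t$, and $\mathbb E\|\boldsymbol\xi_i^{(t)}\|^2\le\sigma^2$.

## 3 Proposed Method

### 3.1 The limitation of EDM

EDM uses the momentum $\mathbf M^{(t)}=\beta\mathbf M^{(t-1)}+(1-\beta)\mathbf G^{(t)}$ and the update
$$\mathbf X^{(t+1)}=\mathbf W\big(2\mathbf X^{(t)}-\mathbf X^{(t-1)}-\eta\mathbf M^{(t)}+\eta\mathbf M^{(t-1)}\big).$$
For $\lambda_k>0$ this gives
$$\frac1{K_k}=\frac{1-\beta z}{\eta(1-\beta)z}\Big(s+\frac{1-\lambda_k}{\lambda_ks}\Big).\tag{1}$$

**Proposition 1.** For every $\eta>0$ and $\beta\in[0,1)$, a time constant of EDM on $\mathcal Q(0)$ satisfies
$$T\ge\frac{\kappa-1}{2\sqrt\kappa}\sqrt{\frac{\lambda}{1-\lambda}}.$$

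Thus no tuning takes EDM below the worst-case order, even when the Hessians are equal.

### 3.2 From EDM to the proposed method

The following heuristic guides the design. At frequencies $|s|\gg1-\beta$, the first term in (1) grows like $s^2$, while the second term, the correction, is flat. Their ratio must be at least about $\kappa$ at frequency $1/T$, and it must fall to $1$ by frequency $\gamma$. This forces $(\gamma T)^2\gtrsim\kappa$. A correction decaying like $1/s$ or $1/s^2$ would replace the square by a cube or a fourth power. We therefore filter the correction separately.

Choose $a\in(0,1/10]$ and $b\ge1$, and set
$$r=c_1a,\qquad u=1+s/a,\qquad v=u/b,$$
$$A(z)=\nu b^2p(v),\qquad B(z)=\nu b^2\Big(1+\frac{2r}s\Big)q(v).$$
Here $c_1$ is a small absolute constant, and $\nu$ is fixed by $1/A(1)-1/A(0)=1/\mu$. We use two choices of $(p,q)$.

- **Design I:** $\;p(v)=v\big(v+\frac v{1+v}\big)$ and $q(v)=6+\frac1v$.
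- **Design II:** $\;p(v)=\phi(v)^2$ and $q(v)=\phi(1/v)^2+2\phi(v)\phi(1/v)$, where
$$\phi(v)=v+\frac v{1+v}+\frac1{2N+1}\sum_{j=-N}^N\frac v{1+2^jv},\qquad N=\lceil\log_2(2b)\rceil .$$

> **Algorithm 1: Momentum-Corrected Diffusion (MCD)**
>
> Start from $\mathbf x_i^{(0)}=\mathbf d_i^{(0)}=\mathbf d_i^{(-1)}=\mathbf 0$. For $t=0,1,\dots$, agent $i$ obtains a gradient $\mathbf g_i^{(t)}$ at $\mathbf x_i^{(t)}$ and performs three steps.
>
> **Correct:** $\hat{\mathbf g}_i^{(t)}=\mathbf g_i^{(t)}-\mu\mathbf x_i^{(t)}+\sum_{j=0}^tB[j]\,\mathbf d_i^{(t-j)}$.
>
> **Adapt:** $\mathbf x_i^{(t+1)}=-\sum_{j=0}^t(1/A)[j+1]\,\hat{\mathbf g}_i^{(t-j)}$.
>
> **Combine:** send $\boldsymbol\psi_i=\mathbf x_i^{(t)}-\mathbf d_i^{(t)}$ to the neighbors and set
> $\mathbf d_i^{(t+1)}=\mathbf d_i^{(t)}+(1-\gamma)^2(\mathbf d_i^{(t)}-\mathbf d_i^{(t-1)})+\boldsymbol\psi_i-\sum_jw_{ij}\boldsymbol\psi_j$.

Since $A$ and $B$ are rational, the convolutions need $O(1)$ local buffers in Design I and $O(N)$ in Design II. The Combine step estimates the agent's deviation from the average by second-order gossip (Liu and Morse, 2011). The geometric family of time scales in $\phi$ follows fractional-order control (Oustaloup et al., 2000) and aggregated momentum (Lucas et al., 2019).

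Put $\alpha=1/A(0)$ and $D=1-\alpha A$. On the $k$-th eigenvector of $\mathbf W$, the Combine step is the filter
$$C_k=\frac{(1-\lambda_k)z}{s\,(1-(1-\gamma)^2z)+(1-\lambda_k)z}.$$
With $F_k=(1+2r/s)DC_k$, the algorithm therefore reads
$$\mathbf X=-\mathbf R\,(\mathbf G-\mu\mathbf X),\qquad R_k=\frac D{\Lambda_k},\qquad \Lambda_k=\nu b^2(p+F_kq).\tag{2}$$
The matrix $\mathbf R$ has the eigenvectors of $\mathbf W$ and the eigenvalues $R_k$. Hence MCD satisfies Definition 1 with $\tau=1$ and $K_k=R_k/(1-\mu R_k)$.

## 4 Convergence Analysis

### 4.1 Auxiliary functions

Every constant-parameter method satisfies $\mathbf X=-\mathbf R(\mathbf G-\mu\mathbf X)$ with $R_k=K_k/(1+\mu K_k)$. For $h\in[0,L-\mu]$, define $U_k=1+hR_k$.

**Lemma 2.** Suppose the method has time constant $T$ on $\mathcal Q(0)$. Then each $U_k$ is analytic in $|z|<e^{1/T}$ and omits $(-\infty,0]$. Moreover, $U_k(0)=1$, $U_1(1)=1+h/\mu$, and $U_k(1)=1$ for $k\ge2$. On $[0,1]$ we have $|(\log U_k)'|\le2T$. Finally, $T\ge(\sqrt\kappa-1)/2$.

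Fix two sets of at least $n/4$ agents each, at graph distance $m\ge1$, and put $M=\lceil m/\tau\rceil$. The next lemma converts a phase restriction into a bound on speed.

**Lemma 3.** In the setting of Lemma 2, let $j\in\{2,3,4\}$. If $|\arg U_k-\arg U_1|\le j\pi/2$ in the unit disc for all $k\ge2$, then
$$\max\{T,M\}\ge\frac M{120}\Big(1+\frac h\mu\Big)^{1/j}.$$

### 4.2 Lower bounds

**Theorem 4.** Let Assumption 1 hold, and let a constant-parameter method have time constant $T$ on $\mathcal Q(0)$.

(a) We have $\max\{T,M\}\ge M\kappa^{1/4}/120$.

(b) If $\mathbf W$ is transitive and the method solves $\mathcal F(0)$, then $\max\{T,M\}\ge M\kappa^{1/3}/120$.

(c) If $\mathbf W$ is transitive and the method solves $\mathcal Q(\delta)$, where $\delta\le L-\mu$, then $\max\{T,M\}\ge M\sqrt{1+\delta/\mu}/120$.

*Remark 3.* In all three parts, speed is used only on scalar quadratics with a common Hessian. On the larger classes, mere convergence is assumed. Taking $\delta=L-\mu$ in (c) shows that a method which converges on all problems pays the worst-case cost even on these easy ones.

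### 4.3 Filter estimates

The absolute constants $c_1$ (small), $C_1$ (large) and $c_2$ (small) are fixed in that order in the proofs. From now on we require
$$a\le c_2\min\{\kappa^{-1/2},\ \gamma/b\}.\tag{3}$$

**Lemma 5.** Under Assumption 1 and (3), both designs have $\mu/10\le\nu\le\mu$ and $\alpha L\le10c_2^2$. For $|z|\le1+r$, $z\ne1$ and $k\ge2$:

(i) $\operatorname{Re}u\ge1/2$, $|s|\le a|u|\le3$ and $|D|\le82$.

(ii) If $|s|\ge a$, then $|F_k-1|\lesssim(c_1+c_2)\,|v|\,(1+\operatorname{Re}\frac1v)$.

(iii) If $|s|<a$, then $|u|\le2$ and $|F_k|\ge\frac12|1+2r/s|\ge\frac12$.

### 4.4 General strongly convex losses

**Theorem 6.** Let Assumptions 1 and 2 hold with $\delta\le c_2\mu\kappa^{1/3}$. Use Design I with $b=C_1\kappa^{1/3}$ and (3). Then MCD has time constant $2/r$ on $\mathcal F(\delta)$. With exact gradients,
$$\|\mathbf X^{(t)}-\mathbf X^\star\|\lesssim\frac\kappa{a^2}\,e^{-rt/2}\Big(\|\mathbf X^\star\|+\frac{\|\nabla\mathbf f(\mathbf X^\star)\|}\mu\Big).$$
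Equality in (3) gives $1/r\asymp\sqrt\kappa+\kappa^{1/3}/\gamma$.

Enlarging $L$ by the constant factor $c_2^{-3}$ extends this order to all $\delta\le\mu\kappa^{1/3}$.

### 4.5 Quadratic losses

**Theorem 7.** Let Assumption 1 hold. Use Design II with $b\ge C_1\max\{\kappa^{1/4},\sqrt{N\delta/\mu}\}$ and (3). Then MCD has time constant $2/r$ on $\mathcal Q(\delta)$. On this class, under Assumption 3,
$$\frac1n\mathbb E\|\mathbf X^{(t)}-\mathbf X^\star\|^2\lesssim\frac{e^{-rt}}{\mu^2}\Big(\|\nabla f(\mathbf 0)\|^2+\frac{N^2\zeta_0^2}{b^3}\Big)+\frac{a\sigma^2}{\mu^2}\Big(\frac1n+\frac{N^2}{b^3}\Big),$$
where $\zeta_0^2=\frac1n\sum_i\|\nabla f_i(\mathbf 0)-\nabla f(\mathbf 0)\|^2$.

The limiting error does not depend on the heterogeneity $\zeta_0$, and it has linear speedup once $b^3\ge nN^2$. The condition on $b$ can be met with $b\asymp\kappa^{1/4}+\sqrt{(\delta/\mu)\log(2+\delta/\mu)}$.

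**Corollary 8.** Consider the ring of $n\ge4$ agents with weights $\frac14,\frac12,\frac14$, and let $\kappa$ exceed an absolute constant. The infimum of $\tau T$ over constant-parameter methods is as follows.

1. On $\mathcal F(\delta)$ with $\delta\le\mu\kappa^{1/3}$, it has order $\sqrt\kappa+\kappa^{1/3}/\gamma$.
2. On $\mathcal Q(\delta)$ with $\delta\le L-\mu$, it has order $\sqrt\kappa+\kappa^{1/4}/\gamma+\sqrt{\delta/\mu}/\gamma$, up to a factor $\sqrt{\log(2+\delta/\mu)}$ in the last term.
3. On $\mathcal Q(0)$, among methods that solve $\mathcal F(L-\mu)$, it has order $\kappa^{1/2}/\gamma$.

*Proof.* Here $\gamma=\sin(\pi/n)$, and opposite arcs give $\tau M\ge m\ge\lfloor n/4\rfloor\gtrsim1/\gamma$. For $\kappa>120^4$, Theorem 4(a) forces $T>M$. The lower bounds then follow from Lemma 2 and Theorem 4.

Theorems 6 and 7 give the first two upper bounds. For the third, OPAPC (Kovalev et al., 2020) has $\tau=O(1/\gamma)$ and $T=O(\sqrt\kappa)$ on all smooth strongly convex problems. This holds from every state whose dual variable has zero mean, and gradient errors preserve that condition. ∎

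## 5 Conclusions

Constant-parameter bias correction can exploit similar curvature, but only in part. Filtering the correction separately lowers the exponent of $\kappa$ in the network term from $1/2$ to $1/3$, and to $1/4$ on quadratics. No choice of momentum does better, and any improvement on $1/2$ gives up convergence on some dissimilar problems.

Three questions remain open: the optimal rate on $\mathcal F(\delta)$ for intermediate $\delta>\mu\kappa^{1/3}$, the logarithm in Corollary 8, and a sharp noise bound for Design I. We have not optimized the constants or tested the algorithm numerically.

## Appendix A: Some Basic Properties

**(A1)** If $g$ is convex and $L$-smooth, then
$$g(\mathbf x')\ge g(\mathbf x)+\langle\nabla g(\mathbf x),\mathbf x'-\mathbf x\rangle+\tfrac1{2L}\|\nabla g(\mathbf x')-\nabla g(\mathbf x)\|^2.$$
Adding two copies gives cocoercivity of $\nabla g$.

**(A2)** If $\operatorname{Re}w_1>0$ and $h\ge0$, then $|w_1w_2+h|=|w_1||w_2+h/w_1|\ge|w_1|\operatorname{Re}w_2$.

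**(A3)** For $\operatorname{Re}v>0$, we have $|v|\le|\phi(v)|\le3|v|$ and $\operatorname{Re}\phi(v)\ge\operatorname{Re}v$. The same holds for $v+v/(1+v)$. Also,
$$\operatorname{Re}\phi(v)\ge\tfrac14\ \text{ if }|v|\ge1,\qquad\operatorname{Re}\phi(v)\ge\tfrac{|v|}{14N}\ \text{ if }2^{-N}\le|v|\le2^N.$$
Indeed, for $c>0$ the number $v/(1+cv)$ lies in the same closed quadrant as $v$. Its modulus is at most $|v|$, and its real part is at least $c|v|^2/(1+c|v|)^2$. For the two displayed bounds, take $c=1$, or $c=2^j$ with $c|v|\in[\frac12,2]$.

## Appendix B: Proof of Lemmas

**Proof of Lemma 2.** Put $\varrho=e^{1/T}$. Take $f_i(x)=\frac{\mu+h}2x^2-\mathbf c_ix$, where $\mathbf c$ is an eigenvector for $\lambda_k$. Then
$$(1-z)\mathbf X(z)=\Gamma_h(z)\,\mathbf c,\qquad\Gamma_h=\frac{K_k}{1+(\mu+h)K_k}.$$
The coefficients on the left are the increments of the iterates. Hence $\Gamma_h$ is analytic in $|z|<\varrho$ and $\Gamma_h(1)\mathbf c=\mathbf X^\star$. Since $R_k=\Gamma_0$, the stated values of $U_k$ follow.

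The identity $(1+h'R_k)(1-h'\Gamma_{h'})=1$ shows that $1+h'R_k$ has no zero in this disc for any $h'\in[0,h]$. If $U_k=-y\le0$ at some point, then $h'=h/(1+y)$ would give such a zero.

Thus $\sqrt{U_k}$ has positive real part. The Schwarz–Pick lemma gives, for $x\in[0,1]$,
$$\tfrac12|(\log U_k)'(x)|\le\frac{2\varrho}{\varrho^2-x^2}\le\frac1{\sinh(1/T)}\le T.$$
Integrating the first inequality with $k=1$ and $h=L-\mu$ yields $\sqrt\kappa\le\frac{\varrho+1}{\varrho-1}\le1+2T$. ∎

**Proof of Proposition 1.** We may assume $\lambda>0$. Take $h=L-\mu$, so that $U_k=(1+LK_k)/(1+\mu K_k)$. By (1), $1/K_1=s/\eta+O(s^2)$ and $K_2=\eta\lambda s/(1-\lambda)+O(s^2)$. The derivative bound of Lemma 2 at $z=1$ gives
$$\frac{L-\mu}{\eta\mu L}\le2T,\qquad\frac{(L-\mu)\eta\lambda}{1-\lambda}\le2T.$$
Multiply these inequalities. ∎

**Proof of Lemma 3.** The function $P_k=U_k^{1/j}U_1^{-1/j}$ has nonnegative real part in the unit disc. The degree bound of Definition 1 is preserved under sums, products and binomial expansions. Hence $P_k=\sum_tp_t(\lambda_k)z^t$ for real polynomials with $\deg p_t\le\tau t$, $p_0=1$, and $p_t(1)=0$ for $t\ge1$.

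Let $\pi_M=\sum_{t<M}(1-t/M)p_t$. Then $\pi_M(1)=1$ and $\deg\pi_M<m$. We compare distances with eigenvalues in the manner of Alon and Milman (1985). For the two separated sets $S$ and $S'$,
$$0=\mathbf 1_S^\top\pi_M(\mathbf W)\mathbf 1_{S'}=\frac{|S||S'|}n+(\mathbf 1_S)_\perp^\top\pi_M(\mathbf W)(\mathbf 1_{S'})_\perp .$$
By Cauchy–Schwarz, some $k\ge2$ satisfies
$$|\pi_M(\lambda_k)|\ge\sqrt{\frac{|S||S'|}{(n-|S|)(n-|S'|)}}\ge\frac13.$$

By Herglotz's theorem, $P_k(z)=\int\frac{1+ze^{i\theta}}{1-ze^{i\theta}}\,d\omega(\theta)$ for a probability measure $\omega$. Therefore $\pi_M(\lambda_k)=\int\mathsf F_M\,d\omega$, where $\mathsf F_M$ is the Fejér kernel. It satisfies
$$0\le\mathsf F_M(\theta)\le\min\Big\{M,\frac1{M\sin^2(\theta/2)}\Big\}.$$

Put $\epsilon=1/\max\{T,M\}$. Then $\mathsf F_M(\theta)\,(\epsilon^2+4\sin^2(\theta/2))\le5/M$. The Poisson kernel at $1-\epsilon$ is at least $\epsilon/(\epsilon^2+4\sin^2(\theta/2))$. Consequently,
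$$\frac13\le\frac5{M\epsilon}P_k(1-\epsilon).$$
By Lemma 2, $U_k$ and $U_1$ each change by a factor of at most $e^2$ on $[1-\epsilon,1]$. So $P_k(1-\epsilon)\le e^{4/j}(1+h/\mu)^{-1/j}$. Since $15e^2<120$, the lemma follows. ∎

**Proof of Lemma 5.** By (A3), $|v|^2\le|p(v)|\le9|v|^2$. Thus $b^2p(v)$ lies in $[1,9]$ at $z=1$ and is at least $a^{-2}$ at $z=0$. This gives $\mu/10\le\nu\le\mu$ and $\alpha\le10a^2/\mu$.

Since $\operatorname{Re}s\ge-r$, we have $\operatorname{Re}u\ge\frac12$, and hence $|u-1|\le|u|$. Also $a|u|\le a+2+r\le3$ and $|1-D|\le9a^2|u|^2$. This proves (i).

Because $1-\lambda_k\in[\gamma^2,1]$, the denominator of $C_k$ factors as $(1-\zeta z)(1-\bar\zeta z)$ with $|\zeta|=1-\gamma$ and $\operatorname{Re}\zeta\ge0$. Both factors have modulus at least $\gamma/2$. Let $\Pi$ be the larger modulus. Their half-sum and half-difference give $|1-z\operatorname{Re}\zeta|\le\Pi$ and $|z\operatorname{Im}\zeta|\le\Pi$. Using $|\zeta|-\operatorname{Re}\zeta\le|\operatorname{Im}\zeta|$, we obtain
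$$|1-(1-\gamma)^2z|\le2\Pi+\gamma\le4\Pi.$$
Hence $|1-C_k|\le8|s|/\gamma$, and
$$|1-DC_k|\lesssim a|u|/\gamma\le c_2|v|.$$

If $|s|\ge a$, then $|u|\le2|s|/a$. So $|2r/s|\le4c_1/|u|\le8c_1|v|\operatorname{Re}\frac1v$. Together with $|1+2r/s|\le2$, this proves (ii).

If $|s|<a$, then $|u|\le2$, so $|DC_k|\ge\frac12$. Finally, $\operatorname{Re}s\ge-r$ gives $|s+2r|\ge|s|$, which proves (iii). ∎

## Appendix C: Proof of Theorem 4

**(a)** Take $h=L-\mu$. By Lemma 2, all arguments lie in $(-\pi,\pi)$. Apply Lemma 3 with $j=4$.

For the other two parts, fix $k\ge2$. By transitivity, the projection onto the eigenspace of $\lambda_k$ has constant diagonal. Rescaling an orthonormal basis of this space gives a matrix whose columns are eigenvectors and whose rows $\mathbf e_i$ are unit vectors. Note that $\sum_i\mathbf e_i=\mathbf 0$.

**(b)** Take $h=L-\mu$, which we may assume positive. By Lemma 3 and the maximum principle, it suffices to show that $|\arg U_1-\arg U_k|\le3\pi/2$ on the unit circle. Suppose this fails at $z_0$. After conjugating $z_0$ if necessary,
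$$\arg U_1(z_0)-\arg U_k(z_0)>3\pi/2.$$
We construct a rotating orbit, adapting the heavy-ball cycles of Goujaud et al. (2023).

The numbers $-U_1(z_0)$ and $-U_k(z_0)$ lie on opposite sides of the positive real axis and form an acute angle. Choose $\rho,\rho'>0$ so that $P=-\rho^2U_1(z_0)$ and $Q=-\rho'^2U_k(z_0)$ have a positive real sum. Since $\operatorname{Re}(P\bar Q)\ge0$,
$$|P+\varphi Q|\le P+Q\qquad\text{for all }\varphi\in[-1,1].$$

Regard complex vectors as real vectors of twice the dimension. For $t\in\mathbb Z$, define
$$\mathbf y_i^{(t)}=z_0^{-t}(\rho,\ \rho'\mathbf e_i),\qquad\mathbf x_i^{(t)}=-z_0^{-t}\big(R_1(z_0)\rho,\ R_k(z_0)\rho'\mathbf e_i\big),\qquad\mathbf p_i^{(t)}=\mathbf x_i^{(t)}-\mathbf y_i^{(t)}/h.$$
Then $\mathbf X^{(t)}=-\sum_{j\ge1}\mathbf R[j]\mathbf Y^{(t-j)}$. Moreover,
$$h\langle\mathbf y_i^{(t)},\mathbf p_i^{(t)}-\mathbf p_{i'}^{(t')}\rangle=P+Q-\operatorname{Re}\big[z_0^{t-t'}(P+\langle\mathbf e_i,\mathbf e_{i'}\rangle Q)\big]\ge0.$$
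So $\mathbf p_i^{(t)}$ is the projection of $\mathbf x_i^{(t)}$ onto the closed convex hull $\mathcal C$ of all the points $\mathbf p_{i'}^{(t')}$. Give every agent the loss
$$f(\mathbf x)=\tfrac\mu2\|\mathbf x\|^2+\tfrac h2\operatorname{dist}(\mathbf x,\mathcal C)^2.$$
This instance belongs to $\mathcal F(0)$, and $\nabla f(\mathbf x_i^{(t)})-\mu\mathbf x_i^{(t)}=\mathbf y_i^{(t)}$.

It remains to reach this orbit. Each $R_l$ is rational, so the sequences $(R_l[t+j])_{t\ge0}$ with $j\ge1$ span a finite-dimensional space. That space is closed under pointwise limits. Hence there are $j_0$ and $\tilde{\mathbf Y}^{(-1)},\dots,\tilde{\mathbf Y}^{(-j_0)}$ such that
$$\sum_{j=1}^{j_0}\mathbf R[t+j]\tilde{\mathbf Y}^{(-j)}=\sum_{j\ge1}\mathbf R[t+j]\mathbf Y^{(-j)}\qquad\text{for all }t\ge0.$$
Start the method at time $-j_0$, and use the first $j_0$ errors to make $\mathbf G-\mu\mathbf X$ equal to $\tilde{\mathbf Y}$. By induction, the method then follows the orbit with exact gradients.

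For some $i$ and $i'$, the distance $\|\mathbf y_i^{(t)}-\mathbf y_{i'}^{(t)}\|$ is a positive constant. The iterates therefore cannot converge to a common point, which is a contradiction.

**(c)** Take $h=\delta$ and $y\in(0,1)$. Define
$$\mathbf w_i=(\sqrt y,\ \sqrt{1-y}\,\mathbf e_i),\qquad f_i(\mathbf x)=\tfrac\mu2\|\mathbf x\|^2+\tfrac\delta2\langle\mathbf w_i,\mathbf x\rangle^2-\langle\mathbf w_i,\mathbf x\rangle.$$
This instance belongs to $\mathcal Q(\delta)$. Substitution into $\mathbf X=-\mathbf R(\mathbf G-\mu\mathbf X)$ shows that the run with exact gradients is
$$\mathbf x_i(z)=\chi\cdot\big(\sqrt y\,R_1,\ \sqrt{1-y}\,R_k\mathbf e_i\big),\qquad\mathbf g_i(z)-\mu\mathbf x_i(z)=-\chi\,\mathbf w_i,$$
where
$$\chi(z)=\frac1{(1-z)\big(yU_1+(1-y)U_k\big)}.$$
Convergence makes the coefficients of $\chi$ bounded, so $\chi$ is analytic in the unit disc. Since $y$ is arbitrary, $U_k/U_1$ is never negative there. By continuity from $z=0$, we get $|\arg U_k-\arg U_1|<\pi$. Apply Lemma 3 with $j=2$. ∎

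## Appendix D: Proof of Theorem 6

We use integral quadratic constraints and the continuation argument of Megretski and Rantzer (1997). Inequality (7) below is the weighted off-by-one constraint of Lessard et al. (2016). Inequality (8) is a perturbed constraint for repeated nonlinearities (D'Amato et al., 2001). In the estimates used to choose $c_1,C_1,c_2$, the hidden constants do not depend on these three numbers.

**Step 1: frequency estimates.** Define
$$\Theta_1=\operatorname{Re}(uR_1)+\frac{\operatorname{Re}u}L,\qquad\Theta_k=\operatorname{Re}\Big[\Big(u+\frac b2\Big)R_k\Big]+\frac{\operatorname{Re}u}L+\frac b{4L}\quad(k\ge2).$$
We claim that, for $|z|\le1+r$ and $z\ne1$,
$$\|\mathbf R\|_{\rm op}\lesssim\frac1\mu,\qquad\Theta_1\gtrsim\mu|uR_1|^2+\frac1L,\qquad\Theta_k\gtrsim\mu b^4\Big|\frac{R_k}u\Big|^2+\frac1L.\tag{4}$$

For $k=1$, we have $R_1=1/A-\alpha=D/A$ and $|A|\ge\nu/4$. By (A3), $\operatorname{Re}(A/u)\ge\nu/2$. Hence
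$$\Theta_1\ge\tfrac\nu2|u/A|^2+(1/L-\alpha)\operatorname{Re}u,$$
which proves the claim for this mode.

Now let $k\ge2$ and $|s|\ge a$. We have $p+q=(v^2+v)-\frac v{1+v}+6+\frac1v$. Estimating these four terms in order gives
$$\operatorname{Re}\big[(\bar v+\tfrac12)(p+q)\big]\ge\tfrac12|v|^2-|v|+3+\big(\tfrac12\operatorname{Re}\tfrac1v-1\big)\ge\tfrac14|v|^2+1+\tfrac12\operatorname{Re}\tfrac1v.$$
By Lemma 5(ii),
$$\big|(\bar v+\tfrac12)(F_k-1)q\big|\lesssim(c_1+c_2)(1+|v|)^2\big(1+\operatorname{Re}\tfrac1v\big)\lesssim(c_1+c_2)\big(1+|v|^2+\operatorname{Re}\tfrac1v\big).$$
So, for small $c_1$ and $c_2$, the quantity $S_k=p+F_kq$ satisfies
$$\operatorname{Re}\big[(\bar v+\tfrac12)S_k\big]\gtrsim1+|v|^2+\operatorname{Re}\tfrac1v.\tag{5}$$
In particular, $|S_k|\gtrsim1+|v|$.

It follows that $(1+|v|)|F_kq|\lesssim|S_k|$. For $|v|\le1$, this holds because $|F_kq|\le|S_k|+|p|\lesssim|S_k|$. For $|v|\ge1$, Lemma 5(ii) gives $|F_kq|\lesssim|v|\lesssim|S_k|$, and then $|v|^2\le|p|\lesssim|S_k|$.

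Since $R_k+\alpha=1/\Lambda_k+\alpha F_kq/S_k$, we conclude that
$$\Theta_k=\operatorname{Re}\frac{u+b/2}{\Lambda_k}+O(\alpha b)+\Big(\frac1L-\alpha\Big)\operatorname{Re}u+\frac b{4L}.$$
The last term absorbs $O(\alpha b)$ for small $c_2$. By (5) and $\operatorname{Re}\frac1v\ge b/(2|u|^2)$, the first term is $\gtrsim\mu b^4/|u\Lambda_k|^2$. This proves (4) in the present case.

Finally, let $k\ge2$ and $|s|<a$. Then $|q|\ge b/2$ and $|p|\lesssim b^{-2}$. Lemma 5(iii) gives $|\Lambda_k|\gtrsim\mu b^3|F_k|\gtrsim\mu b^3$. Hence
$$|(u+b/2)R_k|+\mu b^4|R_k/u|^2\lesssim\frac1{\mu b^2}=\frac b{C_1^3L}.$$
For large $C_1$, this yields $\Theta_k\ge b/(8L)$ and completes (4). It also shows that $R_k\to0$ as $z\to1$.

Thus the rational matrix $\mathbf R$ has no pole in $|z|\le1+r$, and $\mathbf R(1)=\mathbf J/\mu$.

**Step 2: the error system.** Put
$$\tilde f_i(\mathbf x)=f_i(\mathbf x^\star+\mathbf x)-f_i(\mathbf x^\star)-\langle\nabla f_i(\mathbf x^\star),\mathbf x\rangle-\tfrac\mu2\|\mathbf x\|^2.$$
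These functions are convex and $L$-smooth, with minimum $0$ at the origin. For sequences, use the norm
$$\|\mathbf Z\|_r^2=\sum_t(1+r)^{2t}\|\mathbf Z^{(t)}\|^2.$$
By Parseval's identity, this is the mean of $\|\mathbf Z(z)\|^2$ over $|z|=1+r$.

Let $\mathbf c=\nabla\mathbf f(\mathbf X^\star)-\mu\mathbf X^\star$, so that $\mathbf R(1)\mathbf c=-\mathbf X^\star$. By (2), the error $\mathbf Z^{(t)}=\mathbf X^{(t)}-\mathbf X^\star$ satisfies
$$\mathbf Z=\mathbf N-\mathbf R\mathbf Y,\qquad\mathbf Y^{(t)}=\nabla\tilde{\mathbf f}(\mathbf Z^{(t)}),\tag{6}$$
with input $\mathbf N=\frac{\mathbf R(1)-\mathbf R(z)}{1-z}\mathbf c-\mathbf R\boldsymbol\Xi$. Moreover,
$$\|\mathbf N\|_r\lesssim\frac{\|\mathbf c\|}{\mu r}+\frac{\|\boldsymbol\Xi\|_r}\mu.$$

**Step 3: an a priori bound.** Consider (6) with any input of finite norm, and assume that $\|\mathbf Z\|_r<\infty$. Put
$$\mathbf V=\mathbf Z-\mathbf Y/L,\qquad\Phi_t=\sum_i\tilde f_i(\mathbf z_i^{(t)})-\frac{\|\mathbf Y^{(t)}\|^2}{2L},$$
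with all quantities zero at $t=-1$. By (A1),
$$\langle\mathbf Y^{(t)},\mathbf V^{(t)}\rangle\ge\Phi_t\ge0,\qquad\langle\mathbf Y^{(t)},\mathbf V^{(t)}-\mathbf V^{(t-1)}\rangle\ge\Phi_t-\Phi_{t-1}.$$
Since $(1+r)^2\le1+a$, a weighted sum gives
$$\langle\mathbf Y,u(\mathbf Z-\mathbf Y/L)\rangle_r\ge0.\tag{7}$$

Let $\mathbf E^{(t)}=(\nabla\tilde{\mathbf f}(\mathbf Z_\parallel^{(t)}))_\perp$. Cocoercivity between $\mathbf Z^{(t)}$ and $\mathbf Z_\parallel^{(t)}$ gives
$$\langle\mathbf Y_\perp-\mathbf E,\mathbf Z_\perp\rangle_r\ge\frac{\|\mathbf Y_\perp-\mathbf E\|_r^2}L\ge\frac{\|\mathbf Y_\perp\|_r^2}{2L}-\frac{\|\mathbf E\|_r^2}L.\tag{8}$$
Similarity gives $\|\mathbf E\|_r\le\delta\|\mathbf Z_\parallel\|_r$ and $\|s\mathbf E\|_r\le\delta\|s\mathbf Z_\parallel\|_r$. By Lemma 5(i),
$$\tfrac12\|\mathbf E\|_r\le\|u\mathbf E\|_r\le3\delta\|u\mathbf Z_\parallel\|_r.$$

Write $\mathcal E(\mathbf Z)=\mu\|u\mathbf Z_\parallel\|_r^2+\mu b^4\|\mathbf Z_\perp/u\|_r^2$. Add $b/2$ times (8) to (7), and substitute (6) in the inner products with $\mathbf Y$. The resulting quadratic form in $\mathbf Y$ has the symbols $\Theta_k$. By (4),
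$$\mathcal E(\mathbf R\mathbf Y)+\frac{\|\mathbf Y\|_r^2}L\lesssim\frac{\|\mathbf Y\|_r\|\mathbf N\|_r}a+b\|u\mathbf E\|_r\|\mathbf Z_\perp/u\|_r+\frac bL\|\mathbf E\|_r^2.$$
The last two terms are
$$\lesssim\Big(\frac\delta{\mu b}+\frac{b\delta^2}{\mu L}\Big)\mathcal E(\mathbf Z)\le2\Big(\frac{c_2}{C_1}+C_1c_2^2\Big)\big(\mathcal E(\mathbf R\mathbf Y)+\mathcal E(\mathbf N)\big).$$
Choose $c_2$ so small that the term $\mathcal E(\mathbf R\mathbf Y)$ is absorbed on the left. All constants are now fixed.

Since $\mathcal E(\mathbf N)\lesssim La^{-2}\|\mathbf N\|_r^2$, we obtain $\|\mathbf Y\|_r\lesssim(L/a)\|\mathbf N\|_r$. Therefore
$$\|\mathbf Z\|_r\le\Gamma\|\mathbf N\|_r,\qquad\Gamma\asymp\kappa/a.\tag{9}$$

**Step 4: finiteness.** Replace $\tilde f_i$ by $\theta\tilde f_i$, where $\theta\in[0,1]$. Step 3 applies with the same $\Gamma$. Each system has a unique solution because $\mathbf R(0)=\mathbf 0$. For $\theta=0$, every input of finite norm gives a solution of finite norm.

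Suppose the same holds for some $\theta$, and let $|\theta'-\theta|\,\Gamma L\sup\|\mathbf R\|_{\rm op}\le\frac12$. Let $\mathbf Z$ solve the $\theta'$-system, and let $\mathbf Z_{\le t}$ be its truncation. Up to time $t$, it agrees with the solution of the $\theta$-system for the input $\mathbf N-(\theta'-\theta)\mathbf R\nabla\tilde{\mathbf f}(\mathbf Z_{\le t})$. By (9),
$$\|\mathbf Z_{\le t}\|_r\le\Gamma\|\mathbf N\|_r+\tfrac12\|\mathbf Z_{\le t}\|_r.$$
Hence $\|\mathbf Z\|_r<\infty$. Finitely many such steps reach $\theta=1$.

The theorem now follows from (9), the bound on $\mathbf N$, and $\|\mathbf Z^{(t)}\|\le(1+r)^{-t}\|\mathbf Z\|_r$. ∎

## Appendix E: Proof of Theorem 7

Write $\nabla f_i(\mathbf x)=\mathbf H_i\mathbf x-\mathbf c_i$, and let $\bar{\mathbf H}$ be the mean Hessian. Stack the agents' vectors. Put $\mathbf E=\operatorname{diag}(\mathbf H_i-\bar{\mathbf H})$, so that $\|\mathbf E\|_{\rm op}\le\delta$ and $(\mathbf E\mathbf x_\parallel)_\parallel=\mathbf 0$. By (2),
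$$\mathbf X=\mathbf T\Big(\frac{\mathbf c}{1-z}-\boldsymbol\Xi\Big),\qquad\mathbf T=D(\mathbf S+D\mathbf E)^{-1}.$$
Here $\mathbf S$ is diagonal in a product eigenbasis of $\mathbf W$ and $\bar{\mathbf H}$. Its entries are
$$S_{k,h}=\Lambda_k+Dh=\nu b^2\big[(1-\alpha h)p+F_kq\big]+h,\qquad h\in[0,L-\mu].$$
Fix $|z|\le1+r$ with $z\ne1$. Let $\Delta_\parallel=\min_h|S_{1,h}|$ and $\Delta_\perp=\min_{h,\,k\ge2}|S_{k,h}|$.

**Step 1: scalar estimates.** We claim that
$$\Delta_\parallel\gtrsim\mu|u|,\qquad\Delta_\perp\gtrsim\mu b^2(1+|v|),\qquad\Delta_\parallel\Delta_\perp\gtrsim\frac{\mu^2b^4(1+|v|)}{N^2}.\tag{10}$$
Note that $|v|\ge2^{-N}$, and that $\alpha h\le1/9$ for small $c_2$.

Since $F_1=0$, (A2) gives $\Delta_\parallel\gtrsim\mu b^2|v|\operatorname{Re}\phi(v)$. By (A3), this is always $\gtrsim\mu|u|$. It is $\gtrsim\mu b^2|v|^2/N$ for $|v|\le1$, and $\gtrsim\mu b^2|v|$ for $|v|\ge1$.

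Let $k\ge2$ and $|s|\ge a$. Put $\omega=\max\{|v|,1/|v|\}$ and factor
$$(1-\alpha h)p+q=Y_+Y_-,\qquad Y_\pm=\phi(1/v)+(1\pm\sqrt{\alpha h})\phi(v).$$
By (A3), $\operatorname{Re}Y_\pm\gtrsim1+\operatorname{Re}\frac1v$ and $|Y_+|\ge\omega-4/\omega$. Together these give $|Y_+|\gtrsim\omega$. Also $|vq|\lesssim\omega$, so Lemma 5(ii) yields
$$|(F_k-1)q|\lesssim(c_1+c_2)\,\omega\operatorname{Re}Y_-.$$
For small $c_1$ and $c_2$, (A2) now gives $|S_{k,h}|\gtrsim\mu b^2\omega\operatorname{Re}Y_-$. This is always $\gtrsim\mu b^2\omega$. For $|v|\le1$ it is $\gtrsim\mu b^2/(N|v|^2)$, by (A3) applied to $1/v$.

Let $k\ge2$ and $|s|<a$. Then $|v|\le2/b$, so $|q|\ge|v|^{-2}-6\ge\frac12|v|^{-2}$. By Lemma 5(iii), $|\nu b^2F_kq|\gtrsim\mu b^4\ge C_1^4L$. The other terms of $S_{k,h}$ total at most $37L$. For large $C_1$, we obtain $|S_{k,h}|\gtrsim|F_k|\,\mu b^2/|v|^2$.

These estimates prove (10). The last one also shows that $\Delta_\perp\to\infty$ as $z\to1$.

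**Step 2: unequal Hessians.** Put $\delta'=82\delta$. For large $C_1$, (10) and the condition on $b$ give $\delta'\le\Delta_\perp/4$ and $\delta'^2\le\Delta_\parallel\Delta_\perp/4$. If $(\mathbf S+D\mathbf E)\mathbf x=\mathbf e$, then
$$\Delta_\parallel\|\mathbf x_\parallel\|\le\|\mathbf e_\parallel\|+\delta'\|\mathbf x_\perp\|,\qquad\Delta_\perp\|\mathbf x_\perp\|\le\|\mathbf e_\perp\|+\delta'\big(\|\mathbf x_\parallel\|+\|\mathbf x_\perp\|\big).$$
Substituting the first inequality into the second gives
$$\|\mathbf x_\perp\|\le\frac2{\Delta_\perp}\|\mathbf e_\perp\|+\frac{2\delta'}{\Delta_\parallel\Delta_\perp}\|\mathbf e_\parallel\|,\qquad\|\mathbf x\|\le\frac2{\Delta_\parallel}\|\mathbf e_\parallel\|+\Big(\frac2{\Delta_\perp}+\frac{2\delta'}{\Delta_\parallel\Delta_\perp}\Big)\|\mathbf e_\perp\|.$$
So $\mathbf S+D\mathbf E$ is invertible. By (10) and $\delta\le\mu b^2/N$,
$$\|\mathbf T(z)\mathbf e\|\lesssim\frac{\|\mathbf e_\parallel\|}{\mu|u|}+\frac{N\|\mathbf e_\perp\|}{\mu b^2|1+v|}.$$
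The rational matrix $\mathbf T$ therefore has no pole in $|z|\le1+r$.

As $z\to1$, we have $\mathbf x_\perp\to\mathbf 0$. The choice of $\nu$ gives $S_{1,h}(1)=D(1)(\mu+h)$. Hence $\mathbf T(1)=\mathbf J\otimes\bar{\mathbf H}^{-1}$ and $\mathbf T(1)\mathbf c=\mathbf X^\star$.

**Step 3: the error bound.** For $x>1+r$, the mean of $|x-z|^{-2}$ over $|z|=1+r$ equals $1/(x^2-(1+r)^2)$. Thus the means of $|u|^{-2}$ and $|1+v|^{-2}$ are at most $a$ and $ab$. By Parseval's identity,
$$\sum_j(1+r)^{2j}\|\mathbf T[j]\mathbf e\|^2\lesssim\frac a{\mu^2}\Big(\|\mathbf e_\parallel\|^2+\frac{N^2}{b^3}\|\mathbf e_\perp\|^2\Big).\tag{11}$$
The error is
$$\mathbf X^{(t)}-\mathbf X^\star=-\sum_{j>t}\mathbf T[j]\mathbf c-\sum_{j\le t}\mathbf T[j]\boldsymbol\Xi^{(t-j)}.$$
When only finitely many errors are nonzero, (11) gives the time constant $2/r$.

By Cauchy–Schwarz, the squared norm of the first sum is at most $(1+r)^{-2t}/(2r)$ times the left side of (11) at $\mathbf e=\mathbf c$. Here $\|\mathbf c_\parallel\|^2=n\|\nabla f(\mathbf 0)\|^2$ and $\|\mathbf c_\perp\|^2=n\zeta_0^2$.

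Under Assumption 3, the second sum has mean square at most $\sum_j\mathbb E\|\mathbf T[j]\boldsymbol\Xi^{(0)}\|^2$. Apply (11) with $\mathbb E\|\boldsymbol\Xi^{(0)}_\parallel\|^2\le\sigma^2$ and $\mathbb E\|\boldsymbol\Xi^{(0)}_\perp\|^2\le n\sigma^2$. Adding the two bounds and dividing by $n$ proves the theorem. ∎
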